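# Causal Structure Learning With Friction: How Far Momentum Carries Over Markov Equivalence Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Causal Zig-Zag sampler of Schauer and Wienöbst explores Markov equivalence classes of directed acyclic graphs (DAGs) with a momentum that points towards more or fewer edges. We ask what this momentum gains when the number of edges is itself uncertain. Take $n$ variables, bounded in-degree, and a hierarchical prior that spreads the number of edges over a range of order $M\le\varepsilon n$ and is uniform given that number. The reversible sampler needs $\Theta(M^2)$ moves per effective sample. We prove that the Causal Zig-Zag needs $\Theta(M+M^5/n^3)$. The speed-up is thus quadratic up to $n^{3/4}$ edges and only a constant factor at linearly many edges, although the sampler still moves in long straight runs. We extend the upper bound to posteriors with bounded Bayes factors, show that square-root balancing can forfeit the whole gain, and construct rates for which $O(M)$ moves suffice throughout.

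**Keywords:** MCMC; Non-reversibility; Causal Discovery; Markov Equivalence Classes.

## 1. Introduction

A Bayesian network encodes conditional independences between random variables in a DAG. Different DAGs can encode the same independences, and observational data then identify at best their Markov equivalence class (MEC). Bayesian structure learning therefore leads to distributions over MECs, which are usually explored by Markov processes that insert or delete one edge at a time.

Under a reversible process the number of edges diffuses, so changing it by $M$ takes about $M^2$ moves. Schauer and Wienöbst (2024) attach a direction to the state. Their *Causal Zig-Zag* keeps inserting, or keeps deleting, until an imbalance between the two kinds of moves turns it around. In their experiments the number of edges travels along straight lines, which suggests that $M$ moves might be enough.

We ask whether they are. The question matters most when the sparsity of the graph is unknown, so we study targets that average over a range of edge penalties. Our contributions are the following.

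1. For the prior that is uniform given the number of edges, we determine the cost of an effective sample up to constants. Momentum gains a factor of order $\min\{M,(n/M)^3\}$. For posteriors with bounded Bayes factors it gains the factor $M$ whenever $M\le n^{2/3}$.
2. We identify what slows the sampler down. Momentum cannot transport a statistic that is a martingale under deletions. Weighting classes rather than DAGs equally makes such a statistic depend on the density of the graph. Square-root balancing can have the same effect.
3. We remove this friction. After each move's rate is multiplied by a suitable factor close to one, the Zig-Zag needs $O(M)$ moves for all our targets.

The table illustrates the results for the uniform prior. It gives the order of the number of moves per effective sample.

| Edges $M$ | Reversible | Causal Zig-Zag | Sampler of section 7 |
|---|---|---|---|
| $n^{3/4}$ | $n^{3/2}$ | $n^{3/4}$ | $O(n^{3/4})$ |
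| $n^{9/10}$ | $n^{9/5}$ | $n^{3/2}$ | $O(n^{9/10})$ |
| $\varepsilon n$ | $n^2$ | $n^2$ | $O(n)$ |

In the last row the Causal Zig-Zag still makes $\Omega(\sqrt n)$ moves between turns on average. Long straight segments in a trace plot therefore do not certify a speed-up.

## 2. Related work

The moves are those of Greedy Equivalence Search (Chickering, 2002). Zhou and Chang (2023) prove rapid mixing of a reversible chain on these moves for posteriors that concentrate on one class. Schauer and Wienöbst (2024) lift the locally balanced process of Zanella (2020) and Power and Goldman (2019). They prove ergodicity and support the benefit of momentum by experiments. We know of no published proof of a polynomial speed-up for their sampler.

For lifted chains in general, Diaconis et al. (2000) obtain a quadratic speed-up on a path, and Chen et al. (1999) show that this is essentially the best possible for mixing times. Hayes and Sinclair (2010) treat trees, and Bierkens and Roberts (2017) treat the Curie–Weiss model. Andrieu and Livingstone (2021) and Gagnon and Maire (2024) compare asymptotic variances. For recent samplers with momentum on discrete spaces see Barboni et al. (2026) and Jeon et al. (2026). Closest in spirit is the analysis of non-reversible tempering by Syed et al. (2022), who assume efficient local exploration between changes of temperature. No such assumption holds here, because the graph changes only through the directed moves.

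Our upper bound follows the micro–macro strategy of hypocoercivity (Dolbeault et al., 2015). Lemma 2 adapts the clan-of-ancestors method of Fernández et al. (2001). The lower bounds use that U-statistics are reverse martingales (Berk, 1966). The word "friction" is borrowed from Sivak and Crooks (2012), and section 7 is a discrete relative of escorted simulation (Vaikuntanathan and Jarzynski, 2008).

## 3. Preliminaries

**Graphs and notation.** An MEC $\gamma$ on $n$ vertices is determined by its skeleton and v-structures. Degrees, cycles and components refer to the skeleton, and $\gamma$ is the disjoint union of its components, which are connected classes. We write $m(\gamma)$ for the number of edges and $m_A(\gamma)$ for the number in a set $A$ of pairs. A *polytree class* has a forest as skeleton.

**Operators.** We write $\gamma\lessdot\eta$, and call this a *move*, if adding one edge to some DAG in $\gamma$ gives a DAG in $\eta$. For a move, $\nabla f=f(\eta)-f(\gamma)$.

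By Theorems 15 and 17 of Chickering (2002), an insertion or deletion on the pair $\{x,y\}$ is specified by one endpoint and a possibly empty clique among its undirected neighbours. Suppose the skeleton is *$k$-degenerate*, meaning that it has an acyclic orientation with in-degrees at most $k$, where $k\ge1$. Then $j$ vertices span at most $1+2^kj$ cliques, so the number of moves on $\{x,y\}$ is at most
$$2^k(1+\deg x+\deg y).\tag{1}$$
An edge in no triangle has exactly one deletion, since removing it creates no v-structure.

**Samplers.** Let $\pi$ be a target whose support is closed under deletions and is not a single class. A *flux* assigns a number $q(\gamma,\eta)>0$ to each move in the support. The insertion has rate $q/\pi(\gamma)$ and the deletion has rate $q/\pi(\eta)$. A balancing function $g$, with $g(t)=tg(1/t)$, gives the flux $q=\pi(\gamma)g(\pi(\eta)/\pi(\gamma))$.

Let $L^+$ and $L^-$ be the generators of the insertions and of the deletions, and let $U(\gamma)$ and $D(\gamma)$ be their total rates. Put
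$$\bar q=\sum_{\gamma\lessdot\eta}q,\qquad \mathcal E(f)=\sum_{\gamma\lessdot\eta}q\,(\nabla f)^2 .$$
The reversible *Zanella process* has generator $L^++L^-$. The *Causal Zig-Zag* has states $(\gamma,\pm)$. In direction $+$ it inserts, and turns at rate $(D-U)_+$. In direction $-$ it deletes, and turns at rate $(U-D)_+$.

The Zig-Zag has stationary law $\pi(\gamma)/2$. Every state leads to the empty graph, and reversing such paths gives irreducibility, as in Schauer and Wienöbst (2024).

**Efficiency.** For an observable $\varphi$ of the class, let $\sigma^2(\varphi)=\lim_{t\to\infty}t^{-1}\operatorname{Var}\int_0^t\varphi(\gamma_u)\,du$ in equilibrium. The number of *moves per effective sample* is
$$\tau=(\text{mean number of moves per unit time})\cdot\sup_\varphi\frac{\sigma^2(\varphi)}{\operatorname{Var}\varphi}.$$
It is unchanged when all rates are multiplied by a constant. The Zig-Zag makes $\bar q$ moves per unit time. It never turns twice in a row, so counting turns would at most double $\tau_{\rm zz}$. For the Zanella process the spectral theorem gives $\tau_{\rm rev}=4\bar q\,\sup_f\operatorname{Var}(f)/\mathcal E(f)$.

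**Targets.** Fix $k,B\ge1$. A weight $w\ge0$ on MECs is *regular* if:

- $w$ is multiplicative over components, and isolated vertices have weight one;
- $w(\eta)\le Bw(\gamma)$ whenever $\gamma\lessdot\eta$, and single edges have weight at least $1/B$;
- $w$ vanishes unless the skeleton is $k$-degenerate.

A *uniform weight* is either the indicator of in-degree at most $k$, with $k\ge2$, or the indicator of polytree classes. The *DAG weight* is the class size $|\gamma|$ on polytree classes and zero elsewhere. These are regular. So is the BDeu likelihood ratio against the empty graph, restricted to in-degree at most $k$, for every data set with a fixed sample size and number of categories.

For $\theta\in[0,1]$ put $z=e^\theta M/n^2$ and $\delta=nz$, and define
$$\pi_\theta(\gamma)\propto z^{m(\gamma)}w(\gamma),\qquad \pi=\int_0^1\pi_\theta\,d\theta .$$
Thus $\pi$ is $w$ times a function of the number of edges. For a uniform weight it is the hierarchical prior with a log-uniform edge weight $z$. Moments with subscript $\theta$ refer to $\pi_\theta$, and those without refer to $\pi$.

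Throughout, $n$ is large and $\log^2n\le M\le\varepsilon n$. The small number $\varepsilon$, the constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$ depend only on $k$ and $B$. Unless stated otherwise, $g(t)=\min(1,t)$. As $Bz\le1$, the flux is then $q=\pi(\eta)$, and every deletion has rate one.

## 4. Random walks on sparse Markov equivalence classes

We need two facts about $\pi_\theta$, both proved in appendix B. Below, $T$ is a connected class of positive weight with $s=s(T)\ge2$ vertices.

**Lemma 1.**

*(a) The probability under $\pi_\theta$ that $T$ is a component is $z^{m(T)}w(T)$ times the probability that its vertices are isolated. The mean of a polynomial with non-negative coefficients in the indicators of these events is at most its mean for independent Poisson variables with parameters $(Bz)^{m(T)}$.*

*(b) For given $s$, these parameters sum to at most $n(C\delta)^{s-1}$. The sum is at most $(C\delta)^{s-1}$ over classes containing a given vertex, and at most $(C\delta)^s$ over classes with a cycle. A given pair is an edge with probability at most $Cz$.*

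*(c) If $A$ contains at least a third of all pairs, then $\mathrm E_\theta m_A=(1+O(\delta))\,z\sum_{e\in A}w(e)\asymp M$ and $\mathrm P_\theta(m_A\le cM)\le e^{-cM}$.*

In particular, for fixed $r$, sums over components satisfy
$$\mathrm E_\theta\sum_{s\ge2}s^r=O(M),\qquad \mathrm E_\theta\sum_{s\ge3}s^r=O(M^2/n),\qquad \mathrm E_\theta\sum_{\rm cyclic}s^r=O(\delta^3).\tag{2}$$

**Lemma 2.** *Every $f$ satisfies $\operatorname{Var}_\theta f\le8\,\mathcal E_\theta(f)$, where $\mathcal E_\theta(f)=\sum_{\gamma\lessdot\eta}\pi_\theta(\eta)(\nabla f)^2$. This bound and (2) remain valid when $\pi_\theta$ is conditioned on some vertices being isolated.*

With section 7 in mind, we allow fluxes of the form
$$q=\int_0^1q_\theta\,d\theta,\qquad q_\theta(\gamma,\eta)=\pi_\theta(\eta)\,\rho_\theta(\gamma,\eta).\tag{3}$$
Here $\rho_\theta\in[\frac12,2]$ is continuous in $\theta$ and depends only on the component of $\eta$ containing the new edge. The Causal Zig-Zag has $\rho=1$. Suppressing $\theta$, define
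$$I(\gamma)=\sum_{\eta\gtrdot\gamma}\rho(\gamma,\eta)\frac{w(\eta)}{w(\gamma)},\qquad J(\gamma)=\sum_{\zeta\lessdot\gamma}\rho(\zeta,\gamma)-zI(\gamma).$$
Thus $J$ is the imbalance between deletions and insertions at fixed $\theta$. Collecting coefficients gives
$$\mathrm E_\theta[fJ]=\sum_{\gamma\lessdot\eta}q_\theta\nabla f,\qquad\text{and so}\qquad\mathrm E_\theta J=0.\tag{4}$$

The contribution of a pair $\{x,y\}$ to $I$ depends only on the components of $x$ and $y$, and is at most $2B$ times (1). The degrees in a component sum to at most $2ks$. Hence a component has at most $Cs^2$ deletions, and for each of them
$$|\nabla I|\le Csn,\qquad|\nabla J|\le Cs^2.\qquad\text{Moreover, }I\le Cn^2.\tag{5}$$

By (2) and Lemma 1(c), $\sum q_\theta\asymp M$. Lemma 2 bounds both $\operatorname{Var}_\theta m$ and $\operatorname{Var}_\theta J$ by $CM$, while (4) gives $\operatorname{Cov}_\theta(m,J)\ge cM$. By Cauchy–Schwarz,
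$$\bar q\asymp M,\qquad\frac{d}{d\theta}\mathrm E_\theta m=\operatorname{Var}_\theta m\asymp M.\tag{6}$$

**Theorem 3.** *For every regular weight, $\tau_{\rm rev}\asymp M^2$. The lower bound holds for every flux.*

*Proof.* The function $\bar f(\theta)=\mathrm E_\theta f$ has derivative $\operatorname{Cov}_\theta(f,m)$. By (6) and Lemma 2,
$$\operatorname{Var}f\le\int_0^1\big(\operatorname{Var}_\theta f+\bar f'(\theta)^2\big)d\theta\le CM\,\mathcal E(f).$$
Conversely, $\mathcal E(m)=\bar q$ for every flux, and $\operatorname{Var}m\ge cM^2$ by (6). ∎

## 5. The gain from momentum

If $J$ were an affine function of $m$, it would only drive the number of edges. We call the variance of the remaining part the *friction*. The next bound is proved in appendix A.

**Proposition 4.** *Consider a flux (3). Let $\kappa=1-\beta z$, where $\beta$ does not depend on $\theta$ and $|\beta z|\le\frac12$. Put*
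$$R=\kappa m-J,\qquad\Phi=\sup_\theta\operatorname{Var}_\theta R.$$
*Then $\mathrm E|U-D|\le4+\sqrt\Phi$ and $\tau_{\rm zz}\le CM(1+\Phi)$.*

**Theorem 5.** *The Causal Zig-Zag satisfies*

1. *$\tau_{\rm zz}\le C(M+M^4/n^2)$ for every regular weight;*
2. *$\tau_{\rm zz}\le C(M+M^5/n^3)$ for a uniform weight;*
3. *$\tau_{\rm zz}\le CM$ for the DAG weight.*

*Proof.* Here $R=(m-D)+z(I-\beta m)$, and $D$ is the number of deletions. The first term changes only under deletions in cyclic components, so its variance is $O(\delta^3)$ by Lemma 2 and (2). It remains to bound $z^2\mathcal E_\theta(I-\beta m)$.

For part 1 take $\beta=0$. By (5) and (2), $z^2\mathcal E_\theta(I)\le Cz^2n^2M\le CM^3/n^2$.

For part 2 take $\beta=2n$. Suppose a move joins two isolated vertices $x$ and $x'$. For any other isolated vertex $y$, the number of insertions on each of $\{x,y\}$ and $\{x',y\}$ rises from one to two, namely a chain and a v-structure. By (1), the remaining pairs change $I$ by $O(m(\eta))$. Hence $\nabla(I-2nm)=O(m(\eta))$ for such a move.

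All other moves lie in a component of $\eta$ with $s\ge3$. Lemma 1 gives $\mathrm E_\theta m^3\le CM^3$, so
$$z^2\mathcal E_\theta(I-2nm)\le Cz^2\big(M^3+n^2\cdot M^2/n\big)\le CM^4/n^3 .$$

For part 3 take $\beta=0$. If $x$ and $y$ lie in different components, the classes obtained by joining them contain $2|\gamma|$ DAGs in total. Thus $I$ counts the ordered pairs of vertices in different components. This gives $|\nabla I|\le s^2$ and $z^2\mathcal E_\theta(I)\le Cz^2M\le C$. ∎

For a uniform weight, Proposition 4 also shows that the mean number of moves between turns is at least $c\min\{M,n^{3/2}/M\}$.

## 6. Markov equivalence as a source of friction

Our lower bounds rest on the following inequality, also proved in appendix A. It holds for every target and flux, sparse or not.

**Proposition 6.** *Let $H$ be the largest number of edges in the support of $\pi$. With the convention $0/0=0$, every function $Y$ satisfies*
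$$\bar q\operatorname{Var}Y\le\tau_{\rm zz}\left(\mathcal E(Y)+18H^2\,\mathrm E\frac{(L^-Y)^2}{D}\right).$$
*In particular, $\tau_{\rm rev}\le76H^2\tau_{\rm zz}$.*

So a statistic without drift under deletions obstructs the Zig-Zag just as it obstructs the reversible sampler. In our setting $H\le kn$. Our test functions are bounded by a power of $n$, so the events of probability $e^{-cM}$ in Lemma 1(c) contribute less than any negative power of $n$ to the right side. We omit them.

**Theorem 7.** *For every regular weight, $\tau_{\rm zz}\ge cM$. For a uniform weight,*
$$\tau_{\rm zz}\asymp M+\frac{M^5}{n^3},$$
*and this lower bound holds for every positive non-decreasing balancing function.*

*Proof.* **The bound $cM$.** For each pair $e$ let $Y_e=\mathbf 1\{e\text{ is an edge}\}/m$, and $Y_e=0$ on the empty graph. We have $\sum_e\mathrm EY_e\le1$, and $\mathrm EY_e\le C/n^2$ by Lemma 1. Therefore
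$$\sum_e\operatorname{Var}Y_e\ge\mathrm E[1/m;\,m\ge1]-C/n^2\ge c/M.$$
A deletion changes the vector $(Y_e)$ by at most $C/M$ in Euclidean norm, so $\sum_e\mathcal E(Y_e)\le C/M$.

Taking one deletion for each edge, these changes sum to zero. The $D-m$ surplus deletions lie in cyclic components, and $\mathrm E(D-m)^2\le C\delta^3$ by Lemma 1. Hence
$$H^2\sum_e\mathrm E\frac{(L^-Y_e)^2}{D}\le\frac{Cn^2\delta^3}{M^3}\le\frac Cn .$$
Summing Proposition 6 over $e$ gives $\tau_{\rm zz}\ge cM$.

**A statistic with almost no drift.** Let the weight be uniform. By Theorem 5 and the first step, it remains to prove $\tau_{\rm zz}\ge cM^5/n^3$ when $M\ge Kn^{3/4}$, for a large constant $K$.

Let $\psi$ count the unordered pairs of edges with a common vertex. Put $Y=\psi/(m(m-1))$, and $Y=0$ if $m<2$. Deleting an edge that meets $t$ other edges gives
$$\nabla Y=\frac{t-2\psi/m}{(m-1)(m-2)},$$
with $m$ and $\psi$ evaluated before the deletion. The values of $t$ sum to $2\psi$ over the edges. So one deletion per edge contributes nothing to $L^-Y$, and by (2) it contributes at most $CM^{-4}\,\mathrm E\sum t^2\le C/(nM^2)$ to $\mathcal E(Y)$.

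Let $W=\sum_{\rm cyclic}s^3$. The values $|\nabla Y|$ of the surplus deletions sum to at most $CM^{-2}W(1+\psi/M)$. Write $\psi\le CW+\psi_0$, where $\psi_0$ is the contribution of tree components. In the Poisson model of Lemma 1, $W$ and $\psi_0$ are independent, with $\mathrm EW^4\le C\delta^3$ and $\mathrm E\psi_0^2\le CM^2$. Thus $\mathrm E[W^2(1+\psi/M)^2]\le C\delta^3$, and
$$\mathcal E(Y)+18H^2\,\mathrm E\frac{(L^-Y)^2}{D}\le\frac{C}{nM^2}+\frac{Cn^2\delta^3}{M^5}\le\frac{C}{nM^2}.\tag{7}$$

**Its dependence on $\theta$.** By Lemma 1 and Bonferroni's inequalities, $s\le4$ given vertices are all isolated with probability $1-s\delta+O(\delta^2)$. Lemma 1(a) now gives the following expected numbers of components, up to factors $1+O(\delta^2)$. Here $j=4$ if the in-degree bound is two, and $j=5$ otherwise.

| Skeleton | Labellings | Classes each | $m$ | $\psi$ | Expected number |
|---|---|---|---|---|---|
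| edge | 1 | 1 | 1 | 0 | $\frac12n\delta(1-2\delta)$ |
| path, two edges | 3 | 2 | 2 | 1 | $n\delta^2(1-3\delta)$ |
| path, three edges | 12 | 3 | 3 | 2 | $\frac32n\delta^3(1-4\delta)$ |
| star, three edges | 4 | $j$ | 3 | 3 | $\frac j6n\delta^3(1-4\delta)$ |

All other components contribute $O(n\delta^4)$ to the means of $m$ and $\psi$. Hence
$$\mathrm E_\theta m=\tfrac12n\delta\big(1+2\delta+O(\delta^2)\big),\qquad\mathrm E_\theta\psi=n\delta^2\big(1+\tfrac j2\delta+O(\delta^2)\big).$$
Lemma 2 gives $\operatorname{Var}_\theta\psi\le Cn\delta^2$. By this, (6) and Chebyshev's inequality, with $\pi_\theta$-probability at least $\frac12$,
$$Y=\frac4n\Big(1-\big(4-\tfrac j2\big)\delta+O(\delta^2)+O\big(\delta^{-1}n^{-1/2}\big)\Big).$$
The two error terms are $O(\varepsilon\delta)$ and $O(\delta/K^2)$, whereas $4-j/2\ge\frac32$. Comparing $\theta\le\frac14$ with $\theta\ge\frac34$ gives $\operatorname{Var}Y\ge cM^2/n^4$. Proposition 6 and (7) yield $\tau_{\rm zz}\ge cM^5/n^3$.

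**Other balancing functions.** For a uniform weight, $\pi(\gamma)/\pi(\eta)$ depends only on $m(\eta)$ and lies in $[n^2/(eM),n^2/M]$. A non-decreasing balancing function satisfies $g(t)/e\le g(t/e)\le g(t)$. After rescaling time, all deletions from a class therefore have one common rate in $[1/e,1]$. Both lower-bound arguments apply unchanged. ∎

On polytrees with $M=\varepsilon n$, the cost is thus of order $n$ if the prior counts DAGs, and of order $n^2$ if it counts classes. Friction can also come from the balancing function.

**Theorem 8.** *Let $A$ contain half of all pairs, rounded down. Let $w=4^{m_A}$ on polytree classes and $w=0$ elsewhere. For $g(t)=\sqrt t$ we have $\tau_{\rm zz}\ge cM^2$.*

For the same target, $g(t)=\min(1,t)$ gives $\tau_{\rm zz}\asymp M$ whenever $M\le n^{2/3}$.

*Proof.* After rescaling time, edges outside $A$ are deleted at a rate $r(m)\asymp1$, and edges in $A$ at rate $r(m)/2$. So $\bar q\asymp M$. Let $\chi(i)=1+\frac12+\dots+\frac1i$ and $Y=2\chi(m_A)-\chi(m_{A^c})$.

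Whenever both counts are positive, $L^-Y=-r+r=0$. Lemma 1(c) gives $\mathcal E(Y)\le C/M$. Both counts have variance $O(M)$ under $\pi_\theta$ by Lemma 2. So with $\pi_\theta$-probability at least $\frac12$,
$$Y=\theta+\text{const}+O(\varepsilon+M^{-1/2}).$$
Thus $\operatorname{Var}Y\ge c$, and Proposition 6 applies. ∎

## 7. A Zig-Zag sampler without friction

Theorem 7 shows that no monotone balancing function restores the speed-up. It can be restored by rescaling the flux, with the same moves, momentum and turning rule.

**Theorem 9.** *For every regular weight there are factors $\rho_\theta=1+O(\delta)$ such that the Zig-Zag with flux (3) has $\tau_{\rm zz}\le CM$.*

*Proof.* Set $\rho=1$ on cyclic components. Let $T$ be a tree class with vertex set $S$. If $S$ is isolated in $\gamma$, put $X_T(\gamma)=I(\gamma\cup T)-I(\gamma)$. We choose the values $\rho(T)$ to solve
$$\rho(T)=1+\frac{z}{m(T)}\,\mathrm E_\theta[X_T\mid S\text{ isolated}]\qquad\text{for all tree classes }T.\tag{8}$$
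The quantity $X_T$ is linear in $\rho$, and $|X_T|\le Csn\|\rho\|_\infty$ as in (5). Since $s\le2m(T)$, the right side of (8) is a contraction in the supremum norm with constant $C\delta$. It has a unique fixed point, which is continuous in $\theta$ and equals $1+O(\delta)$.

Take $\beta=0$ in Proposition 4, so that $R=m-J$. Let $\bar X_T$ be $X_T$ minus its conditional mean in (8), and let $\bar X=0$ for a single vertex. Then (8) says
$$R(\gamma\cup T)-R(\gamma)=z\bar X_T(\gamma).$$
Only pairs meeting $S$ contribute to $X_T$. By (1), a deletion in another component with $s'$ vertices changes $X_T$ by at most $Css'$. Lemma 2 therefore gives $\mathrm E_\theta[\bar X_T^2\mid S\text{ isolated}]\le Cs^2M$.

Now consider a deletion that splits the component $T$ of $\gamma\cup T$ into $T_1$ and $T_2$. The effects of $T_1$ and $T_2$ on $I$ add up, except on pairs with one vertex in each. Hence
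$$\nabla R=z\big(\bar X_T-\bar X_{T_1}-\bar X_{T_2}\big)(\gamma)+O(zs^2).$$
Since $\pi_\theta(\gamma\cup T)\le(Bz)^{m(T)}\pi_\theta(\gamma)$, these deletions contribute to $\mathcal E_\theta(R)$ at most
$$C\sum_T(Bz)^{m(T)}\,s\,z^2(s^2M+s^4)\le Cz^2M^2\le C.$$
Deletions in cyclic components contribute $O(\delta^3)$ by (5) and (2). Lemma 2 gives $\Phi\le C$, and Proposition 4 completes the proof. ∎

Every positive flux leaves $\pi$ invariant, so an approximate solution of (8) still gives an exact sampler.

## 8. Conclusions

On sparse targets with an uncertain number of edges, the Causal Zig-Zag can be quadratically faster than its reversible counterpart. For the uniform prior this lasts up to order $n^{3/4}$ edges and no further. Rescaling the moves extends the speed-up to $\varepsilon n$ edges, where it improves on the original sampler by a factor of order $n$.

Our bounds count moves in equilibrium. They do not include burn-in, the normalising constants of the $\pi_\theta$, or the cost of solving (8). Dense targets and posteriors with very strong edges are covered only by Proposition 6.

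## Appendix A. Asymptotic variance of the Zig-Zag

Let $\mathrm E\varphi=0$, and let $F^\pm$ be the two components of a solution of the Zig-Zag's Poisson equation. With $f=F^++F^-$ and $h=F^+-F^-$, this equation reads
$$L^+F^+-(D-U)_+h=-\varphi,\qquad L^-F^-+(U-D)_+h=-\varphi.\tag{9}$$
For a finite irreducible process, $\sigma^2=\sigma^2(\varphi)$ is twice the stationary mean of $\varphi F$. It also equals the mean rate of squared jumps of $F$. Therefore
$$\sigma^2=\mathrm E[\varphi f],\qquad2\sigma^2=\mathcal E(F^+)+\mathcal E(F^-)+\mathrm E\big[|U-D|h^2\big].\tag{10}$$
In particular $\mathcal E(f)\le4\sigma^2$ and $\mathcal E(h)\le4\sigma^2$. Unmarked sums below run over moves $\gamma\lessdot\eta$.

*Proof of Proposition 4.* We have $\partial_\theta\pi_\theta=(m-\mathrm E_\theta m)\pi_\theta$ and $\mathrm E_\theta J=0$. Hence, at every class,
$$\pi\cdot(D-U)=\int_0^1\pi_\theta J\,d\theta=\int_0^1\kappa\,\partial_\theta\pi_\theta\,d\theta-\int_0^1\pi_\theta\,(R-\mathrm E_\theta R)\,d\theta.$$
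Integrate the first term by parts, using $\kappa\le\frac32$ and $|\kappa'|\le\frac12$. Summing absolute values over classes gives $\mathrm E|U-D|\le4+\sqrt\Phi$.

Let $\bar f(\theta)=\mathrm E_\theta f$ and $v=\int_0^1(\bar f-\mathrm Ef)^2d\theta$. By Lemma 2 and (10),
$$\operatorname{Var}f-v=\int_0^1\operatorname{Var}_\theta f\,d\theta\le C\sigma^2.\tag{11}$$
Put $\alpha(\theta)=-\kappa^{-1}\int_0^\theta(\bar f-\mathrm Ef)$. This function vanishes at $0$ and $1$, and $\|\alpha\|_\infty+\|\alpha'\|_2\le C\sqrt v$. Integration by parts, $\bar f'=\operatorname{Cov}_\theta(f,m)$ and (4) give
$$v=\int_0^1\alpha\kappa\bar f'\,d\theta=\int_0^1\alpha\sum q_\theta\nabla f\,d\theta+\int_0^1\alpha\operatorname{Cov}_\theta(f,R)\,d\theta.\tag{12}$$
The last integral is at most $C\sigma\sqrt{v\Phi}$ by (11).

In the other integral we replace $\theta$ by an estimate. Let $\hat\theta(\gamma)\in[0,1]$ minimise $|\mathrm E_{\hat\theta}m-m(\gamma)|$, and put $a(\gamma)=\alpha(\hat\theta(\gamma))$. By (6), $|\hat\theta-\theta|\le C|m-\mathrm E_\theta m|/M$. Also $|a-\alpha(\theta)|\le|\hat\theta-\theta|\,\alpha^*(\theta)$, where $\alpha^*$ is the Hardy–Littlewood maximal function of $\alpha'$ and satisfies $\|\alpha^*\|_2\le C\|\alpha'\|_2$.

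By (5), $\sum_{\eta\gtrdot\gamma}q_\theta(\gamma,\eta)\le CM\pi_\theta(\gamma)$. Consequently
$$\int_0^1\sum q_\theta\big[(a(\gamma)-\alpha)^2+(a(\eta)-\alpha)^2\big]d\theta\le C\int_0^1(\alpha^*)^2\,M\,\frac{\operatorname{Var}_\theta m+1}{M^2}\,d\theta\le Cv.$$
By Cauchy–Schwarz and (10), the first integral on the right of (12) is therefore within $C\sigma\sqrt v$ of
$$\sum q\,\big[a(\gamma)\nabla F^++a(\eta)\nabla F^-\big]=\mathrm E\big[a\,(L^+F^+-L^-F^-)\big]=\mathrm E\big[a\,|U-D|\,h\big].$$
The last equality is the difference of the equations (9). By (10), the right side is at most $C\sigma\sqrt{v\,\mathrm E|U-D|}$.

Altogether $v\le C(1+\Phi)\sigma^2$, and by (11) the same bound holds for $\operatorname{Var}f$. Since $\sigma^4\le\operatorname{Var}\varphi\operatorname{Var}f$, we obtain $\sigma^2\le C(1+\Phi)\operatorname{Var}\varphi$. Finally $\bar q\le CM$. ∎

*Proof of Proposition 6.* Expanding both sides shows that
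$$\mathrm E[Y\,L^+G]=\mathrm E[G\,L^-Y]+\mathrm E[(D-U)YG]$$
for all functions $Y$ and $G$. Take $\varphi=Y-\mathrm EY$, add the equations (9), multiply by $Y$ and take means. The terms containing $D-U$ cancel, leaving
$$2\operatorname{Var}Y=-\mathrm E[F^+L^-Y]-\mathrm E[F^-L^+Y]=\sum q\,\nabla Y\,\nabla F^--\mathrm E[h\,L^-Y].\tag{13}$$

To control $h$, put $Q=\mathrm E[Dh^2]=\sum q\,h(\eta)^2$. As $m(\eta)=m(\gamma)+1$,
$$Q=\mathrm E[(D-U)\,m\,h^2]+\sum q\,m(\gamma)\big(h(\gamma)^2-h(\eta)^2\big).$$
Now use $h(\gamma)^2-h(\eta)^2\le2|h(\eta)||\nabla h|+(\nabla h)^2$ and (10). This gives $Q\le6H\sigma^2+4H\sigma\sqrt Q$, so $\sqrt Q\le6H\sigma$.

Cauchy–Schwarz in (13) now yields
$$(\operatorname{Var}Y)^2\le\sigma^2\Big(\mathcal E(Y)+18H^2\,\mathrm E\big[(L^-Y)^2/D\big]\Big),$$
and $\sigma^2\le\tau_{\rm zz}\operatorname{Var}(Y)/\bar q$ by definition. The last claim follows from $\mathrm E[(L^-Y)^2/D]\le\mathcal E(Y)$. ∎

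## Appendix B. Remaining proofs

*Proof of Lemma 1.* (a) Erasing the edges of $T$ is a bijection from the classes with component $T$ to those in which its vertices are isolated. It divides the probability by $z^{m(T)}w(T)\le(Bz)^{m(T)}$. Repeating this bounds the probability that distinct classes are all components by the product of their parameters. That proves the comparison for monomials, and hence for polynomials.

(b) Choose the vertices, an oriented spanning tree, and any further oriented edges. The sum is at most
$$\binom ns s^{s-2}(2Bz)^{s-1}(1+2Bz)^{s^2}\le n(C\delta)^{s-1},$$
since $zs\le\delta$. Requiring a further edge adds a factor $2Bzs^2$. The majorant is symmetric in the vertices, so requiring a given vertex adds a factor $s/n$, and requiring a given edge adds a factor at most $s^2/\binom n2$.

(c) By (a) and (b), the pair $e$ forms a component with probability $zw(e)(1-O(\delta))$. Larger components contain $O(n\delta^2)$ edges on average. This gives the mean. For $u\in[\frac12,1]$ the weight $w\,u^{m_A}$ is regular with constant $2B$, so under it $m_A$ has mean $\mu_u\ge cM$. Thus
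$$\log\mathrm E_\theta2^{-m_A}=-\int_{1/2}^1\mu_u\,\frac{du}u\le-cM,$$
and Markov's inequality gives the tail bound. ∎

*Proof of Lemma 2.* For each class $\eta$ and each of its edges, fix one deletion $\gamma\lessdot\eta$ of that edge, by a rule depending only on the component of the edge. Consider the process that makes these deletions at rate one and their inverses at rate $zw(\eta)/w(\gamma)$. It is reversible for $\pi_\theta$, and its Dirichlet form is at most $\mathcal E_\theta$. We show that its spectral gap is at least $\frac18$.

Put $b=2^kB$, and consider particles sitting on pairs of vertices, initially one on every pair. Each particle dies at rate one. Immigrants arrive on each pair at rate $bz$. Each particle also produces offspring at rate $bz$ on every pair that shares exactly one vertex with its own.

We drive the process from every initial class with these particles. Each edge is carried by a particle on its pair and is deleted when that particle dies. By (1), the rate at which particles appear on a non-adjacent pair $\{x,y\}$ is at least the total insertion rate on that pair. When a particle appears there, an independent uniform mark selects each insertion with probability equal to its rate divided by the rate of appearance. Apart from the particle system, this decision looks only at the components of $x$ and $y$.

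A *family* is an initial or immigrant particle together with its descendants. Two families are *linked* if they use a common vertex and their life spans overlap. Every component consulted at an event of a family is carried by families connected to it through links. By induction over events, a cluster of linked families without an initial family therefore evolves in the same way for every initial class.

So if two copies of the process differ at time $t$, there is a chain of distinct families $\mathcal F_0,\dots,\mathcal F_i$ in which consecutive families are linked, only $\mathcal F_0$ is initial, and the life spans have total length at least $t$.

Let a family use $\nu$ vertices and live for time $\ell$, and put $u=\nu(1+\ell)$. Each particle reproduces at total rate at most $2b\delta\le\frac12$. Hence $\mathrm P(\ell>t)\le e^{-t/2}$ and $\nu$ has bounded moments of all orders. So $C_0=\mathrm E[u^2e^{\ell/8}]$ is bounded by an absolute constant.

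The immigrant families form a Poisson process of rate $\binom n2bz$, and their law is symmetric in the vertices. Those with parameters $(\nu',\ell')$ that are linked to a given family have intensity, relative to the law of these parameters, at most
$$\binom n2bz\,(\ell+\ell')\,\frac{\nu\nu'}n\le b\delta\,uu'.$$
By the Mecke formula and Markov's inequality, a chain as above exists with probability at most
$$e^{-t/8}\,n^2C_0\sum_{i\ge0}(b\delta C_0)^i\le Cn^2e^{-t/8}.$$
Letting $t\to\infty$ shows that the gap is at least $\frac18$.

Finally, conditioning on some vertices being isolated gives the same model on fewer vertices with the same $z$. This proof and those of Lemma 1(a,b) apply to it unchanged. ∎
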